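# Sums of Squares Representation of Polynomials in Two ADAL Iterations: Sharp Growth of the Required Shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternating direction augmented Lagrangian (ADAL) method finds an exact sum of squares (SOS) representation of a trigonometric polynomial in two iterations once a large enough constant is added. We determine how this constant grows when one basis and one initial point must serve all polynomials bounded by 1 in absolute value. The number $n$ of variables is fixed, and the squares have the smallest possible degree. For trigonometric polynomials of degree $N$ in each variable, the least constant is asymptotic to $\frac12N^n$ for an orthonormal basis started from a multiple of the identity. It is asymptotic to $\frac12\log^nN$ for the best initial point, and to $\frac12(\frac2\pi\log N)^n$ if the basis is also optimized. For forms of degree $2d$ on the unit sphere in $n\ge3$ variables, the corresponding orders are $d^{n/2}$, $d^{n/2-1}$ and $d^{n/2-1}$. The monomial basis needs a constant exponential in $d$ from every initial point. The lower bounds for the optimized basis hold for every Gram matrix formula that is affine in the polynomial.

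**Key words.** Sums of squares, Trigonometric polynomials, Alternating direction augmented Lagrangian methods, Initial points, Linear certificates.

**AMS Classification.** 90C22, 90C25, 42A05.

## 1 Introduction

We consider the computation of SOS representations by the ADAL method of Wen, Goldfarb and Yin [19]. Komeiji, Kim and Yamashita [9] gave a condition under which this method reaches an exact solution in two iterations. For a univariate trigonometric polynomial $p$, they showed that $\gamma+p$ satisfies the condition when $\gamma$ exceeds an eigenvalue computed from $p$. Their experiments start from the identity matrix, and their conclusion points to the influence of this choice.

This leads to the following question. *If the basis and the initial point are fixed before $p$ is seen, what is the least $\gamma$ for which two iterations solve $\gamma+p$ whenever $\|p\|_\infty\le1$?* In one variable, the Fejér–Riesz theorem shows that a representation exists for $\gamma=1$. Any larger value is the price of stopping after two iterations.

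The output of two successful iterations is an affine function of $p$, so the question is related to several known constructions. Peyrl and Parrilo [14] project an approximate Gram matrix onto the affine space of exact ones. Davis and Papp [4] attach a linear Gram matrix formula to each interior dual vector, and show that it certifies a full-dimensional cone. The kernel method of Reznick [15], Dritschel [5], Fang and Fawzi [7] and Bach and Rudi [1] is also linear. Its main estimates use squares of higher degree than necessary; see [3] for a recent account of degree bounds. At the smallest degree, the box kernel estimate in [1, Section 3] gives a shift of $(N+1)^n-1$ times the $\ell_1$ norm of the nonconstant Fourier coefficients. Blekherman [2] compares nonnegative and SOS forms in the opposite regime of fixed degree and growing $n$. We know of no earlier determination of the best shift for affine formulas.

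The purpose of this paper is to answer the question for fixed $n$ and growing degree. The least shifts are as follows (Theorems 4.1 and 5.1).

| Basis and initial point | Trigonometric, degree $N$ | Forms of degree $2d$, $n\ge3$ |
|---|---|---|
| Orthonormal basis, $X_0=\beta I$ | $\sim\frac12N^n$ | $\Theta(d^{n/2})$ |
| Orthonormal basis, best $X_0$ | $\sim\frac12\log^nN$ | $\Theta(d^{n/2-1})$ |
| Best basis, best $X_0$ | $\sim\frac12(\frac2\pi\log N)^n$ | $\Theta(d^{n/2-1})$ |
| Best affine formula of any kind | $\sim\frac12(\frac2\pi\log N)^n$ | $\Theta(d^{n/2-1})$ |

In the univariate setting of [9], a change of initial point alone therefore lowers the shift from about $N/2$ to about $\frac12\log N$. The good initial points are diagonal in the Fourier or spherical harmonic basis, with most weight near the highest frequencies.

Two classical ideas enter the proofs. The weights in Section 4.3, like the constant $\frac1\pi\log N$, appear in Landau's theorem on partial sums of bounded power series [10]. Decomposing a symbol by its distance to the boundary of the spectrum follows the work of Rochberg [16] and Peng [13] on Paley–Wiener spaces.

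Section 2 fixes the notation, and Section 3 turns convergence in two iterations into a matrix inequality. Sections 4 and 5 treat trigonometric and general polynomials, respectively. Section 6 contains concluding remarks, and two technical lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 SOS feasibility problems

We use two settings. In each, $\mathcal V$ is a space of real functions and $\mathcal P$ is the span of the products of two elements of $\mathcal V$.

**(T)** Let $n,N\ge1$, $L=N+1$ and $J=\{-N/2,-N/2+1,\dots,N/2\}$. The space $\mathcal V$ consists of the real functions $h(t)=\sum_{j\in J^n}h_je^{\mathrm ij\cdot t}$ on $[0,2\pi]^n$. Then $\mathcal P$ consists of the real trigonometric polynomials of degree at most $N$ in each variable.

**(S)** Let $n\ge3$ and $d\ge1$. The spaces $\mathcal V$ and $\mathcal P$ consist of the forms of degrees $d$ and $2d$, restricted to the unit sphere of $\mathbb R^n$. A constant $\gamma$ stands for the form $\gamma|x|^{2d}$. This covers general polynomials in $n-1$ variables by homogenization.

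Integrals refer to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $n$ unless indicated. We write $(a)_k=a(a+1)\cdots(a+k-1)$ and $\Delta\phi_k=\phi_k-\phi_{k+1}$.

Let $v$ be a column vector listing a basis of $\mathcal V$. A real symmetric matrix $X$ is a *Gram matrix* of $f\in\mathcal P$ if $v^TXv=f$. The SOS feasibility problem asks for a Gram matrix $X\succeq O$. Equating coefficients or sample values [11] expresses $v^TXv=f$ as $\mathcal A(X)=b$, with linearly independent constraints. The Gram matrix of least Frobenius norm is
$$G_v(f)=\mathcal A^*\big((\mathcal A\mathcal A^*)^{-1}b\big).$$

We write $v_0$ for an $L^2$-orthonormal basis. The Dirichlet kernel basis of [9] consists of the translates of $L^{-1}\sum_{j\in J}e^{\mathrm ijt}$ by multiples of $2\pi/L$. It is orthonormal up to a common factor, which does not affect any shift considered below.

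### 2.2 The ADAL method

For a penalty parameter $\mu>0$, the iteration is
$$
\begin{aligned}
y^{k+1}&=-(\mathcal A\mathcal A^*)^{-1}\{\mu(\mathcal A(X_k)-b)+\mathcal A(S_k)\},& W_{k+1}&=-\mathcal A^*(y^{k+1})-\mu X_k,\\
S_{k+1}&=\Pi_+(W_{k+1}),& X_{k+1}&=(S_{k+1}-W_{k+1})/\mu,
\end{aligned}
$$
where $\Pi_+$ is the projection onto the positive semidefinite cone. We omit the decoupled scalar block of [9], and we always take $S_0=O$ and $X_0\succeq O$. The method *converges in two iterations* if
$$\mathcal A(X_2)=b,\qquad \mathcal A^*(y^2)+S_2=O.$$
The remaining KKT conditions hold at every iteration.

### 2.3 Classical inequalities

**Lemma 2.1.** (Duffin and Schaeffer [6]) *If an entire function $f$ of exponential type at most $\sigma$ is real and bounded by 1 in absolute value on $\mathbb R$, then $|f(x+\mathrm iy)|\le\cosh\sigma y$.*

**Lemma 2.2.** (Sidon and Telyakovskii [18]) *Let $(\phi_k)_{k\in\mathbb Z}$ be real, even, and zero for $|k|\ge m$. If $|\Delta\phi_k|\le A_k$ for $0\le k<m$, where $A_0\ge\dots\ge A_{m-1}$, then $\|\sum_k\phi_ke^{\mathrm ikt}\|_1\le C\sum_kA_k$.*

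We also use Hilbert's inequality [8]: the matrix $(1/(s+s'+1))_{s,s'\ge0}$ has operator norm at most $\pi$.

## 3 Convergence in two iterations

We first observe that the sufficient condition of [9] is also necessary.

**Lemma 3.1.** *The method converges in two iterations if and only if*
$$\breve X:=X_0-\mathcal A^*\big((\mathcal A\mathcal A^*)^{-1}(\mathcal A(X_0)-b)\big)\succeq O.$$

*Proof.* Sufficiency is [9, Corollary 3.2]. For necessity, note that $W_1=-\mu\breve X$, so $X_1=\breve X+S_1/\mu$. Also $\mu(X_2-X_1)=\mathcal A^*(y^2)+S_2$. Convergence in two iterations therefore gives $\mathcal A(X_1)=b=\mathcal A(\breve X)$. Hence $v^TS_1v=0$ identically, and $S_1\succeq O$ forces $S_1=O$. Thus $\breve X=X_1\succeq O$. □

**Definition 3.2.** A number $\gamma$ is *admissible* for $(v,X_0)$ if the method converges in two iterations on $\gamma+p$ for every $p\in\mathcal P$ with $\|p\|_\infty\le1$. The infimum of admissible numbers is denoted by

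- $\Gamma_I(v)$, when $X_0$ ranges over the nonnegative multiples of $I$;
- $\Gamma(v)$, when $X_0$ ranges over all positive semidefinite matrices;
- $\Gamma_*$, when the basis $v$ varies as well.

A *linear certificate of level $\gamma$* is a pair $(X,G)$ such that $X$ is a Gram matrix of $\gamma$, the map $G$ is linear, $G(p)$ is a Gram matrix of $p$ for every $p\in\mathcal P$, and
$$-X\preceq G(p)\preceq X\qquad(\|p\|_\infty\le1).\tag{1}$$
The infimum of these levels is $\Gamma_{\rm lin}$. It does not depend on the basis.

An affine formula that returns a positive semidefinite Gram matrix of $\gamma+p$ for all $\|p\|_\infty\le1$ is the same thing as a linear certificate of level $\gamma$.

**Lemma 3.3.** *The number $\Gamma(v)$ is the infimum of the levels of the certificates $(X,G_v)$, and for such a certificate one may take $X_0=X$. For $\Gamma_I(v_0)$, the same holds with $X=\gamma I/\dim\mathcal V$. In particular,*
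$$\Gamma_{\rm lin}\le\Gamma_*\le\Gamma(v_0)\le\Gamma_I(v_0).$$

*Proof.* For the input $\gamma+p$, we have $\breve X=X+G_v(p)$, where
$$X=X_0-G_v(v^TX_0v)+G_v(\gamma)$$
is a Gram matrix of $\gamma$. If $X_0$ is itself a Gram matrix of $\gamma$, then $X=X_0$. Lemma 3.1, applied to $\pm p$, proves the first claim.

The matrix $I=\int v_0v_0^T$ is orthogonal to $\ker\mathcal A$, and $v_0^Tv_0=\dim\mathcal V$ in both settings. Hence $G_{v_0}(1)=I/\dim\mathcal V$. Every $X_0=\beta I$ therefore gives $X=\gamma I/\dim\mathcal V$. □

It is convenient to associate with $X$ the operator on $\mathcal V$ with kernel $v(x)^TXv(x')$. We denote it by the same letter and write $X[h]=\langle Xh,h\rangle$. This correspondence preserves positive semidefiniteness. If $X$ is a Gram matrix of $\gamma$, the operator has trace $\gamma$.

**Lemma 3.4.** *Let $Q$ be the operator on $\mathcal V$ with kernel $q(x,z)=v(x)^Tv(z)$, and let $\mathcal K$ be the operator on $\mathcal P$ with kernel $q^2$. Then $\mathcal K$ is positive definite and*
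$$G_v(p)[h]=\int p\;\mathcal K^{-1}\big((Qh)^2\big).\tag{2}$$

*Proof.* For $\psi\in\mathcal P$, let $Y_\psi=\int\psi\,vv^T$. This is a Gram matrix of $\mathcal K\psi$, and it is orthogonal to $\ker\mathcal A$. Moreover, $\int\psi\,\mathcal K\psi=\|Y_\psi\|_F^2$, which vanishes only for $\psi=0$. Thus $G_v(p)=Y_{\mathcal K^{-1}p}$. Now use $Y_\psi[h]=\int\psi\,(Qh)^2$ and the symmetry of $\mathcal K$. □

Every positive definite $Q$ occurs for some basis: apply $Q^{1/2}$ to the elements of $v_0$. For $v_0$ itself, $Q$ is the identity.

Finally, (1) implies $G(p)=X^{1/2}UX^{1/2}$ with $U$ a contraction. Hence, in any real or complex basis,
$$|G(p)_{jj'}|\le\sqrt{X_{jj}X_{j'j'}}\qquad(\|p\|_\infty\le1).\tag{3}$$

## 4 Sums of squares of trigonometric polynomials

**Theorem 4.1.** *In setting (T), fix $n\ge1$ and let $N\ge2$. Then*

(i) $\ \frac12L^n\le\Gamma_I(v_0)\le\frac12(L+2)^n+\frac12 3^n$;

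(ii) $\ \frac12\log^nL\le\Gamma(v_0)\le\frac12\log^nL+O(\log^{n-1}L)$;

(iii) $\ \frac12\big(\frac2\pi\log\frac N2\big)^n\le\Gamma_{\rm lin}\le\Gamma_*\le\big(\frac12+o(1)\big)\big(\frac2\pi\log N\big)^n$ *as $N\to\infty$.*

We write kernels as $\sum Y_{jj'}e^{\mathrm ij\cdot t}e^{-\mathrm ij'\cdot t'}$. If $Y$ is a Gram matrix of $p$, then
$$\hat p(k)=\sum_{j-j'=k}Y_{jj'},\qquad Y_{-j,-j}=Y_{jj}.$$
A diagonal matrix with entries $f_j=f_{-j}\ge0$ is a positive semidefinite Gram matrix of $\sum_jf_j$.

For $v_0$, the operator $\mathcal K$ multiplies the Fourier coefficient of index $k$ by $\rho_k=\prod_{r=1}^n(L-|k_r|)$. Consequently, $G_{v_0}(p)_{jj'}=\hat p(j-j')/\rho_{j-j'}$.

### 4.1 Lower bounds

Let $(X,G_{v_0})$ be a certificate. Apply (3) with $p=\cos(2j\cdot t)$ and $j'=-j$. We obtain
$$X_{jj}\ge\frac12\prod_{r=1}^n\frac1{L-2|j_r|}\qquad(j\in J^n).$$
If $X=\gamma I/L^n$, the choice $j=(N/2,\dots,N/2)$ gives the lower bound in (i). For general $X$, sum over $j$ and use
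$$\sum_{j\in J}\frac1{L-2|j|}\ge\sum_{0\le s<\lfloor L/2\rfloor}\frac2{2s+1}\ge\log L.$$
This gives the lower bound in (ii).

Now let $(X,G)$ be any linear certificate of level $\gamma$, and fix $\sigma\in\{\pm1\}^n$. For an integer vector $s$ with $0\le s_r<N/2$, put $x_s=\sqrt{X_{jj}}$, where $j_r=\sigma_r(N/2-s_r)$.

Let $l$ be another such vector, and set $k_r=\sigma_r(N-l_r)$. The polynomial $p=\cos(k\cdot t)$ has $\hat p(k)=1/2$. By (3),
$$\frac12=\sum_{j-j'=k}G(p)_{jj'}\le\sum_{s+s'=l}x_sx_{s'}.$$
Multiply by $\prod_r(l_r+1)^{-1}$ and sum over $l$. The $n$th tensor power of the Hilbert matrix has norm at most $\pi^n$, so
$$\tfrac12\log^n(N/2)\le\pi^n\sum_sx_s^2.$$
The $2^n$ choices of $\sigma$ involve disjoint sets of diagonal entries of $X$. Adding these inequalities proves the lower bound in (iii).

### 4.2 The best initial point for an orthonormal basis

The following estimate divides a complex translation between $p$ and the square. This produces the sharp factor $1/2$.

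**Lemma 4.2.** *Let $p\in\mathcal P$ with $\|p\|_\infty\le1$, and let $u=\sum_{j\in J^n}u_je^{\mathrm ij\cdot t}$ have complex coefficients. For $\zeta\in\mathbb C^n$ and $\eta\in\mathbb R^n$,*
$$\Big|\int p(t)\,u(t-\mathrm i\zeta)^2\,dt\Big|\le\cosh(N\|\eta\|_1)\sum_j|u_j|^2e^{2j\cdot(\operatorname{Re}\zeta-\eta)}.$$

*Proof.* The integrand is a trigonometric polynomial, so its mean is unchanged when $t$ is replaced by $t+\mathrm i\eta$. Lemma 2.1, applied to $z\mapsto p(t+z\eta)$, gives $|p(t+\mathrm i\eta)|\le\cosh(N\|\eta\|_1)$. Parseval's identity gives the remaining factor. □

For an integer $|k|\le N$,
$$\frac1{L-|k|}=\int_{\mathbb R}e^{ky}e^{-L|y|}\,dy-\int_0^\infty e^{-|k|s}e^{-Ls}\,ds.$$
The last integral is the $k$th Fourier coefficient of a mixture of Poisson kernels with total mass $1/L$. Thus $(L-|k|)^{-1}=\int e^{k\zeta}d\nu(\zeta)$ for a signed measure $\nu$ on the real and imaginary axes. The image of $|\nu|$ under $\zeta\mapsto\operatorname{Re}\zeta$ is
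$$d\nu_0=e^{-L|y|}dy+L^{-1}\delta_0.$$
It follows that $\mathcal K^{-1}(h^2)(t)=\int h(t-\mathrm i\zeta)^2\,d\nu^{\otimes n}(\zeta)$.

Choose an odd function $\eta(y)$, and apply Lemma 4.2 with $\eta_r=\eta(\operatorname{Re}\zeta_r)$. By (2), we have $|G_{v_0}(p)[h]|\le\sum_jf_j|h_j|^2$, where
$$f_j=\frac12\prod_rf^+_{j_r}+\frac12\prod_rf^-_{j_r},\qquad f^\pm_s=\int e^{\pm N|\eta(y)|+2s(y-\eta(y))}\,d\nu_0(y)\quad(s\in J).\tag{4}$$
Since $f_j=f_{-j}$, the matrix $X=\operatorname{diag}(f_j)$ satisfies (1).

*Upper bound in (i).* Take $\eta(y)=y/2$. Since $|s|\le N/2$,
$$f_s^\pm\le\frac1L+\int_0^\infty e^{-Ly\pm Ny/2}\,2\cosh(Ny/2)\,dy.$$
This gives $f_s^+\le1+2/L$ and $f_s^-\le3/L$. Hence $\gamma=L^n\max_jf_j\le\frac12(L+2)^n+\frac123^n$ is admissible.

*Upper bound in (ii).* We may assume $L\ge4$. Take $\eta(y)=\min\{y/2,\sqrt{y/L}\}$ for $y\ge0$. The level of $X$ is $\frac12(\Sigma^+)^n+\frac12(\Sigma^-)^n$, where
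$$\Sigma^\pm=\sum_{s\in J}f_s^\pm=1+2\int_0^\infty e^{-Ly\pm N\eta}\,\frac{\sinh L(y-\eta)}{\sinh(y-\eta)}\,dy.$$
The integrand is at most $L$, so the range $y\le4/L$ contributes at most 8. For $y\ge4/L$ we have $\eta=\sqrt{y/L}\le y/2$ and $2e^{-Ly+N\eta}\sinh L(y-\eta)\le1$. Hence
$$\Sigma^+\le9+\int_{4/L}^1\frac{dy}{y-\sqrt{y/L}}+\int_1^\infty\frac{dy}{\sinh(y/2)}=2\log(\sqrt L-1)+O(1).$$
The integrand of $\Sigma^-$ has the additional factor $e^{-2N\eta}\le e^{-\sqrt{Ly}}$ in this range. Therefore
$$\Sigma^-\le9+\int_{4/L}^\infty\frac2y\,e^{-\sqrt{Ly}}\,dy=O(1).$$
This proves (ii).

### 4.3 The best basis

Let $g_s=4^{-s}\binom{2s}s$. Then $\sum_sg_sz^s=(1-z)^{-1/2}$ and $g_s^2=(\pi s)^{-1}+O(s^{-2})$. Define
$$a_j=g_{N/2-|j|}\quad(j\in J),\qquad a_j=\prod_ra_{j_r}\quad(j\in J^n).$$
Choose a basis $v$ whose operator $Q$ multiplies $e^{\mathrm ij\cdot t}$ by $a_j$. Then $\mathcal K^{-1}$ has the Fourier multiplier $\prod_rm_{k_r}$, where
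$$1/m_k=\sum_{j,j'\in J,\ j+j'=k}a_ja_{j'}\qquad(|k|\le N).$$

**Lemma 4.3.** *Let $N$ be sufficiently large. Then $m_k=1$ for $N/2\le|k|\le N$. For each integer $1\le N'\le N$, the numbers $m_k$ with $|k|\le N'$ are Fourier coefficients of a measure of total variation at most $C/\log(e^2L/N')$.*

*Proof.* See Appendix A. □

Fix $\|p\|_\infty\le1$, and consider the bilinear form $B(u,u')=\int p\,\mathcal K^{-1}(uu')$ on the complexification of $\mathcal V$. Lemma 4.3 with $N'=N$ gives
$$|B(u,u')|\le C\|u\|\,\|u'\|.\tag{5}$$

Let $0<\varepsilon<1/4$, let $N$ be large, and put
$$E=\{j\in J^n:\ |j_r|\ge(\tfrac12-\varepsilon)N\text{ for all }r\}.$$
Write $u=u_E+u'$, where $u_E$ contains the frequencies in $E$. Split $u_E=\sum_\sigma u_\sigma$ according to the signs $\sigma\in\{\pm1\}^n$ of the frequencies.

If $\sigma_r\ne\sigma'_r$, all frequencies of $u_\sigma u_{\sigma'}$ satisfy $|k_r|\le\varepsilon N$. Applying Lemma 4.3 with $N'=\lfloor\varepsilon N\rfloor$ in that coordinate gives
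$$|B(u_\sigma,u_{\sigma'})|\le\frac C{\log(1/\varepsilon)}\|u_\sigma\|\,\|u_{\sigma'}\|.$$
On the other hand, $\mathcal K^{-1}$ fixes $u_\sigma^2$. Lemma 4.2 with $\zeta=0$ and $\eta=\sigma/(N\sqrt\varepsilon)$ gives
$$|B(u_\sigma,u_\sigma)|\le\tfrac12e^{2n\sqrt\varepsilon}\big(1+e^{-2n/\sqrt\varepsilon}\big)\|u_\sigma\|^2.$$

Given $\delta>0$, choose $\varepsilon$ so small that these two estimates imply $|B(u_E,u_E)|\le(\frac12+\frac\delta2)\|u_E\|^2$. By (5), there is a constant $C_\delta$, independent of $N$ and $p$, such that
$$|B(u,u)|\le(\tfrac12+\delta)\|u_E\|^2+C_\delta\|u'\|^2.$$

Take $u=Qh$ in (2). Then (1) holds for the diagonal matrix with entries $(\frac12+\delta)a_j^2$ on $E$ and $C_\delta a_j^2$ elsewhere. In one variable,
$$\sum_{j\in J}a_j^2=\frac2\pi\log N+O(1),\qquad\sum_{|j|<(1/2-\varepsilon)N}a_j^2=O_\varepsilon(1).$$
The level is therefore at most $(\frac12+\delta)(\frac2\pi\log N)^n+O_\delta(\log^{n-1}N)$. Since $\delta$ is arbitrary, the proof of Theorem 4.1 is complete. □

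### 4.4 An illustrative example

For $n=1$, the choice $\eta=0$ in (4) gives the explicit initial point
$$X=\operatorname{diag}\Big(\frac1{L-2j}+\frac1{L+2j}+\frac1L\Big)_{j\in J}$$
in the Fourier basis. Its level is $\gamma=1+\sum_{s=0}^N\frac2{2s+1}\le\log L+3$.

Suppose that $f\in\mathcal P$ takes values in $[f_-,f_+]$, where $f_->0$ and $f_+/f_-\le(\gamma+1)/(\gamma-1)$. By scaling, two iterations from $X_0=\frac{f_++f_-}{2\gamma}X$ represent $f$ exactly.

For $N=200$, this covers every ratio $f_+/f_-\le1.27$. By Section 4.1, two iterations from a multiple of the identity already fail for $f=100+\cos200t$, whose ratio is below $1.021$.

## 5 Sums of squares of general polynomials

We now turn to setting (S) and put $\lambda=(n-2)/2$.

**Theorem 5.1.** *Fix $n\ge3$. For all $d\ge1$,*

(i) $\ \dfrac{(n)_d}{2(n/2)_d}\le\Gamma_I(v_0)\le Cd^{\lambda+1}$;

(ii) $\ \dfrac{(2\lambda)_d}{2(\lambda)_d}\le\Gamma_{\rm lin}\le\Gamma_*\le\Gamma(v_0)\le Cd^\lambda$;

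(iii) $\ \Gamma(v)\ge\dfrac1{d+1}\dbinom{2d}d$ *for the monomial basis $v$.*

*The lower bounds in (i) and (ii) have orders $d^{\lambda+1}$ and $d^\lambda$, respectively.*

### 5.1 Spherical harmonics

Let $H_l$ be the space of spherical harmonics of degree $l$. Its reproducing kernel is $Z_l(x\cdot z)$, where $Z_l=\frac{l+\lambda}\lambda C_l^\lambda$ and $C_l^\lambda$ is the Gegenbauer polynomial. Its dimension is
$$D_l=Z_l(1)=\frac{l+\lambda}\lambda\,\frac{(2\lambda)_l}{l!}\asymp(l+1)^{2\lambda}.$$
The space $\mathcal V$ is the sum of the $H_l$ with $l\le d$ and $l\equiv d\pmod2$. We write $h=\sum_lh_l$ accordingly. An operator that acts on each $H_l$ as a scalar $f_l$ is a Gram matrix of the constant $\sum_lf_lD_l$.

For a sequence $\phi$, let $\mathcal M_\phi$ be the operator on $\mathcal P=\bigoplus_{k=0}^dH_{2k}$ that multiplies $H_{2k}$ by $\phi_k$.

### 5.2 Lower bounds

Let $(X,G)$ be a linear certificate of level $\gamma$. Averaging over the orthogonal group preserves (1) and the level. We may thus assume that $X$ is invariant and $G$ is equivariant. By Schur's lemma, $X$ acts on $H_l$ as a scalar $f_l\ge0$.

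Let $\varphi=(x_1+\mathrm ix_2)^d=\varphi_1+\mathrm i\varphi_2$. The functions $\varphi_1,\varphi_2\in H_d$ are orthogonal, and
$$\|\varphi_1\|^2=\|\varphi_2\|^2=\frac12\int(x_1^2+x_2^2)^d=\frac{d!}{2(\lambda+1)_d}.$$

Consider rotations of the $(x_1,x_2)$-plane. Their weights on the complexification of $\mathcal V$ are at most $d$, and weight $d$ occurs only for multiples of $\varphi$. Extend $G$ complex linearly. The kernel of $G(\varphi^2)$ has weight $2d$, so it is a multiple of $\varphi(x)\varphi(x')$. Setting $x'=x$ shows that the multiple is 1.

For $p=\operatorname{Re}\varphi^2$, we therefore have $\|p\|_\infty=1$ and $G(p)[\varphi_2]=-\|\varphi_2\|^4$. Thus (1) forces $f_d\ge\|\varphi_2\|^2$, and
$$\gamma\ge D_d\,\frac{d!}{2(\lambda+1)_d}=\frac{(2\lambda)_d}{2(\lambda)_d}.$$
This is the lower bound in (ii). If $X=\gamma I/\dim\mathcal V$ in the basis $v_0$, then $f_d=\gamma\,d!/(n)_d$, which gives the lower bound in (i).

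For (iii), one of $\operatorname{Re}\varphi^2$ and $\operatorname{Im}\varphi^2$ has coefficient $\pm\binom{2d}d$ at $x_1^dx_2^d$. In the monomial basis, $G_v$ divides this coefficient equally among $d+1$ entries. One of them is indexed by $(x_1^d,x_2^d)$. Every Gram matrix of $\gamma|x|^{2d}$ has diagonal entries $\gamma$ at $x_1^d$ and $x_2^d$. Hence (3) proves (iii).

### 5.3 Upper bounds

We prove the following estimate for the operator $\mathcal K$ of the basis $v_0$.

**Proposition 5.2.** *Every $h\in\mathcal V$ satisfies*
$$\|\mathcal K^{-1}(h^2)\|_1\le Cd^{-\lambda}\sum_l(d-l+1)^{-\lambda-1}\|h_l\|^2.$$

By (2), the operator $X$ with $f_l=Cd^{-\lambda}(d-l+1)^{-\lambda-1}$ then satisfies (1). Its level is $\sum_lf_lD_l=O(d^\lambda)$, which proves (ii). Also $\dim\mathcal V\cdot\max_lf_l=O(d^{\lambda+1})$, which proves (i).

The main step is a bound for multipliers supported near the top degree. Put $R=\lfloor\lambda\rfloor+1$.

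**Lemma 5.3.** *Let $d$ be sufficiently large, and let $1\le w\le d/16$ be an integer. Let $(\phi_k)_{k\in\mathbb Z}$ be real and supported in $d-2w<k\le d$, with $|\Delta^r\phi_k|\le w^{-r}$ for $0\le r\le R+1$. Then*
$$\|\mathcal M_\phi(h^2)\|_1\le C\sum_{l>d-4w}\|h_l\|^2\qquad(h\in\mathcal V).$$

*Proof.* See Appendix B. □

*Proof of Proposition 5.2.* By finite dimensionality, we may assume that $d$ is large.

*Step 1: the eigenvalues of $\mathcal K$.* Put $\tau=\lambda+1$. The connection formula [12, (18.18.16)] gives $C_l^\tau=Z_l+Z_{l-2}+\cdots$. In particular, $q(x,z)=C_d^\tau(x\cdot z)$. The linearization formula [12, (18.18.22)] gives $(C_d^\tau)^2=\sum_{k=0}^d\beta_kC_{2k}^\tau$, with
$$\beta_k=\frac{(\tau)_{d-k}}{(d-k)!}\cdot\frac{(2\tau)_{d+k}}{(\tau+1)_{d+k}}\cdot\frac{2k+\tau}\tau\,\frac{(\tau)_k(1/2)_k}{k!\,(\tau+1/2)_k}.$$
Thus $\mathcal K=\mathcal M_\rho$, where $\rho_k=\beta_k+\dots+\beta_d$.

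For fixed $a,a'>0$, we have
$$\frac{(a)_k}{(a')_k}\asymp(k+1)^{a-a'},\qquad\Delta\frac{(a)_k}{(a')_k}=\frac{a'-a}{a'}\,\frac{(a)_k}{(a'+1)_k}.\tag{6}$$
Let $\delta_k=\min\{k+1,d-k+1\}$. By (6) and the Leibniz rule for differences,
$$\beta_k\asymp d^\lambda(d-k+1)^\lambda,\qquad|\Delta^r\beta_k|\le C\beta_k\delta_k^{-r}\quad(r\le R,\ k+r\le d).$$
Hence $\rho_k\asymp(d-k+1)\beta_k$. Put $m_k=1/\rho_k$. Applying the Leibniz rule inductively to $\rho_km_k=1$, with $\Delta\rho_k=\beta_k$, gives
$$m_k\asymp d^{-\lambda}(d-k+1)^{-\lambda-1},\qquad|\Delta^rm_k|\le\frac{Cm_k}{(d-k+1)\,\delta_k^{r-1}}\tag{7}$$
for $1\le r\le R+1$ and $k+r\le d$.

*Step 2: high degrees.* Fix a smooth function $\psi$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put $\chi(x)=\psi(x)-\psi(2x)$. Let $w_0$ be the largest power of 2 not exceeding $d/16$. Then $m=m^0+\sum_{w=1,2,4,\dots,w_0}m^w$, where
$$m_k^w=m_k\,\chi\Big(\frac{d-k+1}w\Big),\qquad m_k^0=m_k\Big(1-\psi\Big(\frac{d-k+1}{w_0}\Big)\Big).$$
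Extend each $m^w$ with $w\ge1$ by zero. By (7),
$$|\Delta^rm^w_k|\le Cd^{-\lambda}w^{-\lambda-1-r}\qquad(0\le r\le R+1).$$
For $w<2R+4$, where a difference may reach past $k=d$, this follows from the size of $m^w$ alone. Lemma 5.3 now gives
$$\sum_{w\ge1}\|\mathcal M_{m^w}(h^2)\|_1\le Cd^{-\lambda}\sum_l\|h_l\|^2\sum_{w>(d-l)/4}w^{-\lambda-1}.$$
The inner sum runs over powers of 2, so it is $O((d-l+1)^{-\lambda-1})$, as required.

*Step 3: the remaining degrees.* The Jacobi series of a continuous function, with parameters $\alpha,\beta>-1$, is Cesàro summable at the endpoint 1 of every order greater than $\alpha+1/2$ [17, Theorem 9.1.3]. The polynomials $Z_{2k}(t)$ are Jacobi polynomials in $2t^2-1$ with parameters $(\lambda-\frac12,-\frac12)$. Since $R>\lambda$, the uniform boundedness principle shows that the kernels
$$\binom{s+R}R^{-1}\sum_{k\le s}\binom{s-k+R}RZ_{2k}(x\cdot z)\qquad(s\ge0)$$
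have bounded $L^1$ norms.

Extend $m^0$ by zero for $k>d$. Summation by parts gives $m^0_k=\sum_{s\ge k}\binom{s-k+R}R\Delta^{R+1}m^0_s$. On the support of $m^0$ we have $d-k+1\asymp d$, so (7) gives $|\Delta^{R+1}m^0_s|\le Cd^{-2\lambda-2}(s+1)^{-R}$. Consequently,
$$\|\mathcal M_{m^0}(h^2)\|_1\le C\sum_{s=0}^d(s+1)^R|\Delta^{R+1}m^0_s|\,\|h\|^2\le Cd^{-2\lambda-1}\|h\|^2.$$
Since $d^{-2\lambda-1}\le Cd^{-\lambda}(d-l+1)^{-\lambda-1}$ for every $l\le d$, the proposition follows. □

## 6 Concluding remarks

We have determined the growth of the least shift that guarantees convergence of the ADAL method in two iterations, for a fixed number of variables and squares of the smallest degree. In both settings, an orthonormal basis with a suitable diagonal initial point is within a factor depending only on $n$ of every affine Gram matrix formula. For trigonometric polynomials, a diagonal rescaling of the basis removes that factor asymptotically.

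The lower bounds also limit the set of polynomials certified by a single dual vector in [4], and they apply to the kernel method at the smallest degree. They are worst-case statements about two iterations. They do not exclude fast convergence for a particular polynomial or after further iterations.

We have not determined the leading constants in Theorem 5.1. It would also be interesting to find the least shift when a fixed number $k\ge3$ of iterations is allowed, since the output is then no longer affine in the polynomial.

## Appendix A: Proof for Lemma 4.3

*Proof.* Put $\alpha_s=g_{\min\{s,N-s\}}$ for $0\le s\le N$. For $0\le k\le N$,
$$\rho_k:=1/m_k=\sum_{s=0}^{N-k}\alpha_s\alpha_{s+k}.$$
If $k\ge N/2$, this is $\sum_sg_sg_{N-k-s}=1$, because $\big(\sum_sg_sz^s\big)^2=(1-z)^{-1}$.

Let $\ell(x)=\log(e^2L/x)$. We have $\alpha_s\ge g_s\ge c(s+1)^{-1/2}$, and therefore $\rho_k\ge c\sum_{s=0}^{N-k}(s+k+1)^{-1}$. Together with the case $k\ge N/2$, this gives
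$$\rho_k\ge c\,\ell(k+1)\qquad(0\le k\le N).$$

Next let $k<N/2$. The summand of $\rho_k$ is symmetric under $s\mapsto N-k-s$. Folding the sums for $\rho_k$ and $\rho_{k+1}$ gives
$$\Delta\rho_k=2\sum_{0\le s\le(N-k)/2}\alpha_s\,\Delta\alpha_{s+k}+O(1/N),$$
where the error accounts for the terms at the midpoint. For indices $s\le3N/4+1$, we have $\alpha_s\le C(s+1)^{-1/2}$ and $|\Delta\alpha_s|\le C(s+1)^{-3/2}$. Hence
$$|\Delta\rho_k|\le C\sum_{s\ge0}(s+1)^{-1/2}(s+k+1)^{-3/2}+\frac CN\le\frac C{k+1}.$$
For $N/2\le k<N$, the difference is zero. We conclude that
$$|\Delta m_k|\le A_k:=\frac C{(k+1)\,\ell(k+1)^2}\qquad(0\le k<N).$$

The function $x\ell(x)^2$ increases on $(0,L]$. Thus $A_k$ is nonincreasing, and
$$\sum_{k<N'}A_k\le C\int_0^{N'}\frac{dx}{x\,\ell(x)^2}=\frac C{\ell(N')}.$$
Apply Lemma 2.2 to the sequence that equals $m_k-m_{N'}$ for $|k|\le N'$ and vanishes elsewhere. Adding a point mass of size $m_{N'}\le C/\ell(N')$ at the origin gives the required measure. □

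## Appendix B: Proof for Lemma 5.3

*Proof.* We transfer the multiplier to great circles. The transferred multiplier has norm $O((d/w)^\lambda)$. It acts, on average, on only a fraction $O((w/d)^\lambda)$ of the squared norm of $h$.

*Step 1: the transferred multiplier.* Let $P_k=Z_k/D_k$, and let $T_k$ be the Chebyshev polynomial. Define a linear functional $\mathcal L$ on the even polynomials of degree at most $2d$ by $\mathcal L(P_{2k})=\phi_k$. Put $\omega_s=\mathcal L(T_{2s})$ for $0\le s\le d$. Then $\omega_s=0$ for $s\le d-2w$.

The Chebyshev limit of the connection formula [12, (18.18.16)] is
$$T_{2s}=s\sum_{j=0}^s\frac{(-\lambda)_j}{j!}\,\frac{(2s-j-1)!}{(\lambda+1)_{2s-j}}\,Z_{2s-2j}\qquad(s\ge1).$$
For $d-2w\le s\le d$, it follows that
$$\omega_s=\sum_{j\ge0}\frac{(-\lambda)_j}{j!}\Psi(s,j),\qquad\Psi(s,j)=\frac{s\,(2s-j-1)!}{(\lambda+1)_{2s-j}}\,D_{2s-2j}\,\phi_{s-j},$$
where we set $\Psi(s,j)=0$ for $j\ge2w$.

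For $j\le2w+R$, the numbers $s$, $2s-j$ and $2s-2j$ are all comparable to $d$. By (6), the factor in front of $\phi_{s-j}$ has mixed differences of total order $r\le R+1$ bounded by $Cd^{\lambda-r}$. Hence $|\Delta_s\Delta_j^R\Psi|\le Cd^\lambda w^{-R-1}$.

For a finitely supported sequence $\Psi_j$, summation by parts gives
$$\sum_{j\ge0}\frac{(a)_j}{j!}\Psi_j=\sum_{j\ge0}\frac{(a+1)_j}{j!}\Delta\Psi_j.$$
Using this identity $R$ times, we obtain
$$|\Delta\omega_s|\le Cd^\lambda w^{-R-1}\sum_{j<2w}\frac{(R-\lambda)_j}{j!}\le Cd^\lambda w^{-\lambda-1}\qquad(d-2w\le s<d).$$
By Lemma 2.2, the trigonometric polynomial $\Omega(\theta)=\sum_{|k|<2w}\omega_{d-|k|}\,e^{-2\mathrm i(d+k)\theta}$ satisfies
$$\|\Omega\|_1\le C(d/w)^\lambda.\tag{8}$$

*Step 2: restriction to great circles.* Let $(x,\xi)$ be a uniformly distributed orthonormal pair in $\mathbb R^n$, and put $x_\theta=x\cos\theta+\xi\sin\theta$. The spherical mean value formula states that
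$$\mathbb E_\xi Y(x_\theta)=P_l(\cos\theta)\,Y(x)\qquad(Y\in H_l).\tag{9}$$
Expand
$$h(x_\theta)=\sum_{|r|\le d}c_r(x,\xi)e^{\mathrm ir\theta},\qquad h(x_\theta)^2=\sum_{|s|\le d}F_s(x,\xi)e^{2\mathrm is\theta}.$$
The function $\mathbb E_\xi h(x_\theta)^2$ is even in $\theta$, so it equals $\sum_s\mathbb E_\xi F_s\,T_{2|s|}(\cos\theta)$. Apply $\mathcal L$ to this polynomial in $\cos\theta$. By (9),
$$\mathcal M_\phi(h^2)(x)=2\operatorname{Re}\,\mathbb E_\xi\sum_{s>d-2w}\omega_sF_s.$$

For $s>d-2w$, the coefficient $F_s$ involves only those $c_r$ with $r>d-4w$. Put $u(\theta)=\sum_{r>d-4w}c_re^{\mathrm ir\theta}$. Then
$$\sum_{s>d-2w}\omega_sF_s=\frac1{2\pi}\int_0^{2\pi}\Omega(\theta)\,u(\theta)^2\,d\theta.$$
Rotating the pair $(x,\xi)$ by $\theta$ in its plane preserves its distribution and multiplies $c_r$ by $e^{\mathrm ir\theta}$. Hence $\mathbb E\,c_r\overline{c_{r'}}=0$ for $r\ne r'$, and
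$$\|\mathcal M_\phi(h^2)\|_1\le2\|\Omega\|_1\sum_{r>d-4w}\mathbb E|c_r|^2.\tag{10}$$

*Step 3: the mass at high frequencies.* By the same orthogonality and (9),
$$\sum_r\mathbb E|c_r|^2e^{\mathrm ir\theta}=\mathbb E\,h(x)h(x_\theta)=\sum_lP_l(\cos\theta)\|h_l\|^2.$$
By [12, (18.5.11)],
$$P_l(\cos\theta)=\frac{l!}{(2\lambda)_l}\sum_{j=0}^l\frac{(\lambda)_j(\lambda)_{l-j}}{j!\,(l-j)!}\,e^{\mathrm i(l-2j)\theta}.$$
A frequency $l-2j>d-4w$ requires $l>d-4w$ and $j<2w$. Then $l$ and $l-j$ are comparable to $d$, so its coefficient is at most $Cd^{-\lambda}(j+1)^{\lambda-1}$. Summing over $j<2w$ gives
$$\sum_{r>d-4w}\mathbb E|c_r|^2\le C(w/d)^\lambda\sum_{l>d-4w}\|h_l\|^2.$$
Together with (8) and (10), this proves the lemma. □
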